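# Distributed Iterative Aggregation Algorithms for Box-Constrained Minimization When the Variables Settle at Unequal Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The convergence theorem of Tsai, Huang, Antonio, and Tsai for distributed gradient projection with iterative aggregation is extended to variables which carry out only a fraction, between $a$ and 1, of each requested move. The cost is nonnegative with Lipschitz gradient, delays and update gaps are bounded, and a complete family of $m$ aggregation policies is used cyclically. When updates start from the actual state and $(m-1)(1-a)^2<4a^2$, the cost converges and all limit points are critical for an explicit range of stepsizes. When $(m-5)(1-a)^2\ge 4(2-a)$, this can fail for every sufficiently small stepsize. The threshold is therefore asymptotically exact as $a\to1$. Convergence for small stepsizes is restored for every $a>0$ by damping the aggregate steps or by updating from the desired state. For a regularized prolongation, a matrix criterion decides the question for each family of policies, apart from a borderline case.**

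## I. Introduction

Iterative aggregation–disaggregation (IAD) methods attack a large problem by moving whole groups of variables at once. Tsai, Huang, Antonio, and Tsai [1] combined this idea with gradient projection (GP) under nonnegativity constraints. Their main theorem [1, Theorem 4] concerns a partially asynchronous implementation of the resulting IAD–GP algorithm. For a coercive smooth cost and a small stepsize, it asserts that the cost converges, the processors come to agree, and all limit points are critical.

That theorem assumes that an update takes effect at once. In the routing model of Tsitsiklis and Bertsekas [2], a controller can only set *desired* values, which the *actual* variables approach through a transient. The analysis in [2] needs uniformly positive definite scaling, diagonal in the box-constrained case, whereas aggregation produces rank-one blocks. The authors of [1] state in their Section IV-B that they expect IAD–GP to converge in the model of [2] as well, and leave this unproved.

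Later work on asynchronous GP [3] has supplied convergence rates [4], [5], nonsmooth terms [6], [7], unbounded delays [8], local stepsizes [9], and fixed subspace decompositions [10]. These analyses rest on the fact that an update is a descent step for the possibly outdated information which produced it. This fact is lost when the members of an aggregate settle at different rates. To our knowledge, no earlier result covers that situation.

We show that the expectation of [1] is only partly correct. Since [1] does not write out a box-constrained version of the model of [2], we formulate one and treat both natural starting points for an update. If updates start from the desired state, the expectation holds. If they start from the actual state, the largest number of policies for which convergence is guaranteed is asymptotic to $4/(1-a)^2$ as the settling fraction $a$ tends to 1. Regularizing the prolongation raises this number to asymptotically $32/(1-a)^2$.

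Sections II and III describe the model and the algorithm. Section IV contains the main convergence theorem, and Section V its asymptotic sharpness. Section VI gives the criterion for the regularized algorithm, and Section VII concludes. The theorems are proved in the Appendix.

## II. Box-Constrained Problem and Computation Model with Transients

### A. The Optimization Problem

The problem (BP) is

$$\min J(x)\qquad\text{s.t. } x\ge0,$$

where $J:\mathbb R^N\to[0,\infty)$ has an $L$-Lipschitz gradient. Neither convexity nor coercivity is assumed. Norms are Euclidean, and $g^+,g^-\ge0$ denote the positive and negative parts of $g$. The inequality $J(x-\nabla J(x)/L)\ge0$ gives

$$\|\nabla J(x)\|^2\le 2LJ(x).\tag{1}$$

For a stepsize $\alpha>0$, define the residual

$$R(x)=x-[x-\alpha\nabla J(x)]^+=\min\{x,\alpha\nabla J(x)\},$$

with the minimum taken componentwise. A feasible $x$ is a critical point of the (BP) if and only if $R(x)=0$.

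### B. The Distributed Computation Model

The variables are divided among $l$ processors. The subscript $i$ denotes the block of processor $i$, and $j$ denotes a single variable. In slot $t=0,1,\dots$, the actual state is $y(t)\ge0$ and the desired state is $\bar y(t)\ge0$. We put $y(t)=y(0)$ for $t<0$. The block $\bar y_i$ changes only at the update times of processor $i$, and equals $y_i(0)$ before the first of them. There are integers $B\ge1$, $D\ge0$ and a number $a\in(0,1]$ with the following properties.

*Bounded Update Gaps (P1):* Each processor updates by time $B$, and thereafter at least once in every $B$ slots.

*Bounded Information Age (P2):* Processor $i$ holds an estimate $x^i(t)$ of the state. Each entry $x^i_j(t)$ is a convex combination of $y_j(t-D),\dots,y_j(t)$.

*Partial Settling (P3):* For some rates $\theta_j(t)\in[0,1]$,

$$y_j(t+1)=y_j(t)+\theta_j(t)\,(\bar y_j(t)-y_j(t)).$$

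Whenever $t'<t''$ are consecutive update times of the owner of $j$,

$$\Theta_j:=1-\prod_{t'\le t<t''}(1-\theta_j(t))\ \ge\ a.$$

Thus $\Theta_j$ is the fraction of the requested move completed before the next request. The rates are unknown to the processors and may depend on the whole run. We write $\eta=1-a$. The model of [1] is contained in the case $\theta\equiv1$, $a=1$, $D=2B$.

## III. Aggregation/Disaggregation Methods

### A. Complete Families of Policies

A *policy* is a partition of the variables into groups, each owned by a single processor. A group with at least two members is an *aggregate*. Following [1], a family of $m$ policies is *complete* if every variable is a singleton in at least one of them. (The block form in [1] gives each policy an unaggregated block of its own. Our examples take that form after adding $m$ dummy variables which are never aggregated.)

Throughout, the family is complete, and each processor uses policies $1,\dots,m$ in cyclic order at its own pace. One pass through the list is a *cycle* of that processor. It occupies the slots from its first update up to, but excluding, the first update of the next pass.

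### B. The IAD–GP Algorithm

Fix a damping factor $\omega\in(0,1]$ and a regularization level $\delta\ge0$. At an update time $t$, processor $i$ computes $g=\nabla_iJ(x^i(t))$ and takes a base point $x$. The update is *actual-based* if $x=y_i(t)$. It is *desired-based* if $x$ is the desired block held just before the update.

For each group $G$ of the current policy, define $\zeta$, $p$, and $\alpha_G$ as follows.

- For a singleton $\{j\}$: $\zeta=x_j$, $p=1$, and $\alpha_G=\alpha$.
- For an aggregate: $\zeta=\max\{\sum_{j\in G}x_j,\delta\}$, $p=x_G/\zeta$, and $\alpha_G=\omega\alpha$. If $\zeta=0$, then $p$ may be zero or any probability vector.

In all cases $x_G=\zeta p$, $p\ge0$, and $\sum_jp_j\le1$. The new desired values are

$$\bar y_G(t)=[\zeta-\alpha_G\sigma]^+\,p,\qquad \sigma=\langle p,g_G\rangle.\tag{2}$$

For $\omega=1$ and $\delta=0$, this is the restriction, descent, and prolongation step of [1].

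## IV. The Convergence of the Algorithm Under Partial Settling

### A. Some Preliminaries

An aggregate step can raise the cost to first order. For example, let $\omega=1$, $p=(\frac12,\frac12)$, $g_G=(2,-1)$, and $\Theta=(\frac14,1)$. Away from the boundary, the completed move has inner product $\alpha/8>0$ with $g_G$. Our approach is to charge such increases to the *negative* entries of the gradient. These entries produce singleton steps which the projection never shortens.

For one group, put

$$s=\big|[\zeta-\alpha_G\sigma]^+-\zeta\big|,\qquad u=\langle p,g_G^+\rangle,\qquad v=\langle p,g_G^-\rangle .$$

Let $d=\bar y_G-x_G$ be the requested move, so that $\|d\|\le s$. Let $h_j=\Theta_jd_j$, where $\Theta_j\in[a,1]$.

*Lemma 1:*

a) For every group, $\langle g_G,h\rangle\le\eta vs-as^2/\alpha_G$ and $\sum_{j\in G}(g_jd_j)^+\le vs$.

b) For a singleton, $g_jh_j\le-as^2/\alpha$ and $s\ge\alpha g_j^-$.

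*Proof:* We have $\sigma=u-v$ and $s\le\alpha_G|\sigma|$, with equality if $\sigma\le0$.

a) If $\sigma\ge0$, then $d=-sp$ and
$$\langle g_G,h\rangle\le s(v-au)=s(\eta v-a\sigma).$$
If $\sigma<0$, then $d=sp$ and
$$\langle g_G,h\rangle\le s(u-av)=s(\eta v-|\sigma|).$$
Either bound implies the first claim. The sum of positive parts is $sv$ in the first case and $su\le sv$ in the second.

b) Here $g_jh_j=-\Theta_js|g_j|$, and $s=\alpha|g_j|$ when $g_j\le0$. Q.E.D.

Now consider a cycle of one processor, with gradients $g^1,\dots,g^m$ and completed moves $h^1,\dots,h^m$. Define

$$S^2=\sum_{\text{groups}}\frac{\alpha}{\alpha_G}s^2,\qquad V=\sum_{\text{aggregates}}vs,\qquad E^2=\sum_{k<k'}\|g^k-g^{k'}\|^2,$$

where the first two sums extend over all $m$ updates. Put

$$\gamma=a-\tfrac12\eta\sqrt{\omega(m-1)}.$$

*Lemma 2:*

a) $V\le\sqrt{\omega(m-1)}\,S^2/(2\alpha)+ES$.

b) $\sum_k\langle g^k,h^k\rangle\le-\gamma S^2/\alpha+\eta ES$.

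*Proof:* a) Split $S^2=S_1^2+S_2^2$ into its singleton and aggregate parts. For each $j$, choose a policy $k(j)$ in which $j$ is a singleton, and let $s_j$ be the size of that step. By Lemma 1b),

$$(g_j^k)^-\le s_j/\alpha+|g_j^k-g_j^{k(j)}|.$$

Since $v\le\|g_G^-\|$, Minkowski's inequality yields

$$\Big(\sum_{\text{aggregates}}v^2\Big)^{1/2}\le\Big(\sum_j\sum_{k\ne k(j)}\big((g_j^k)^-\big)^2\Big)^{1/2}\le\frac{\sqrt{m-1}\,S_1}{\alpha}+E.$$

Also $\sum_{\text{aggregates}}s^2=\omega S_2^2$. Now use the Cauchy–Schwarz inequality and $S_1S_2\le S^2/2$.

b) By Lemma 1, the sum is at most $\eta V-aS^2/\alpha$. Apply a). Q.E.D.

### B. The Convergence Result

Let $W=D$ if $\theta\equiv1$, and $W=D+B$ otherwise. Put

$$Q=mB+D,\qquad K=\tfrac12+\sqrt l\,\big(W+\eta Q\sqrt{m-1}\big).$$

*Theorem 3:* Assume (P1)–(P3), a complete family of policies, actual-based updates, and

$$\omega(m-1)(1-a)^2<4a^2.\tag{3}$$

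Then $\gamma>0$. For every $\delta\ge0$, every $y(0)\ge0$, and every $0<\alpha<\gamma/(LK)$:

a) $J(y(t))$ and all the $J(x^i(t))$ converge to a common limit;

b) $x^i(t)-y(t)\to0$ for all $i$, and $\bar y(t)-y(t)\to0$;

c) every limit point of $\{y(t)\}$ is a critical point of the (BP);

d) $\sum_t\|R(y(t))\|^2<\infty$, so that $\min_{t\le T}\|R(y(t))\|=o(T^{-1/2})$.

Condition (3) is automatic when $a=1$, so Theorem 3 contains [1, Theorem 4]. The condition does not involve the cost, the dimension, the group sizes, or the delays. For any $a>0$ and $m$, it can be met by choosing $\omega$ small.

Our handling of delays is standard [2], [3], with the factor $\sqrt l$ obtained as in Zhou *et al.* [6]. When $\theta\equiv1$ and $a=1$, the stepsize bound reduces to $2/(L(1+2D\sqrt l))$, their bound for convex constraints without aggregation [6, Theorem 5 and Remark 1]. The new ingredient is Lemma 2, which replaces descent at each update by an estimate over a whole cycle.

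Desired-based updates are simpler. The lag then acts only as an error in the gradient, and an argument of the kind used in [2] applies.

*Theorem 4:* Assume (P1)–(P3), a complete family of policies, and desired-based updates. For all $a,\omega\in(0,1]$, $\delta\ge0$, and $m$, conclusions a)–d) of Theorem 3 hold whenever

$$0<\alpha L\Big(\tfrac12+\sqrt l\,(\sqrt B+D)/a\Big)<1.$$

## V. Sharpness of the Settling Condition

Reducing the stepsize cannot take the place of (3), even with no delays and a perfectly conditioned cost.

*Theorem 5:* Let $\delta=0$, $0<a<1$, and

$$\omega(m-5)(1-a)^2\ge4(2-a).\tag{4}$$

There exist a dimension $N$, a cost $J(x)=\frac12\|x-c\|^2$, and a complete family of $m$ policies with the following property. For every sufficiently small $\alpha$, some initial state and some rates in $[a,1]$ produce a bounded actual-based run which stays at distance at least $\frac12$ from the unique critical point. The run has $l=B=1$ and $D=0$.

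Consider the algorithm of [1], that is, $\omega=1$ and $\delta=0$, with actual-based updates. Convergence for small stepsizes is guaranteed when $m<1+4a^2/\eta^2$, and is not guaranteed when $m\ge5+4(2-a)/\eta^2$. Both bounds equal

$$\frac4{(1-a)^2}+O\Big(\frac1{1-a}\Big)\qquad(a\to1).$$

In the example, one variable ought to grow from 0 to 1. Repeated expansion and contraction of small aggregates builds up mass in other variables, which have large positive derivatives. This mass then drags the first variable back after each of its singleton steps.

## VI. A Criterion for the Regularized Prolongation

The example of Section V relies on aggregates of total size $O(\alpha)$. A fixed $\delta>0$ removes that mechanism, while leaving (2) unchanged for aggregates of size at least $\delta$.

For $x>0$, let $Z^k(x)$ be the block-diagonal matrix with a block $(\alpha_G/\alpha)pp^T$ for each group of policy $k$. Define

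$$\mu=\inf\ \sum_{k=1}^m\langle g,\Theta^kZ^k(x)g\rangle,$$

the infimum being over $x>0$, unit vectors $g$, and diagonal matrices $\Theta^k$ with diagonal entries in $[a,1]$. Rescaling $x$ shows that $\mu$ is the same for all $\delta>0$.

*Theorem 6:* Consider actual-based updates with a complete family of policies.

a) Suppose $\delta>0$ and $\mu>0$. For every $J$ and $y(0)$, there is $\bar\alpha>0$ such that conclusions a)–d) of Theorem 3 hold for all runs satisfying (P1)–(P3) with $0<\alpha\le\bar\alpha$.

b) Suppose $\delta\ge0$ and $\mu<0$. There are a strongly convex quadratic cost and rates in $[a,1]$, depending only on the variable and the policy, with the following property. For every sufficiently small $\alpha$ and almost every $y(0)$, the synchronous run ($B=1$, $D=0$) does not converge to the unique critical point.

In case b), at least one of conclusions a) and c) of Theorem 3 fails. The worst family of policies can be identified exactly. Put

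$$\phi(a)=\max_{a\le r\le1}\frac{(r-a)(1-r)}{(1+r^{2/3})^3}.$$

*Theorem 7:* For every $\delta\ge0$ and every complete family of $m$ policies,

$$\mu\ge a-\omega(m-1)\phi(a).$$

Equality holds for two variables which are separate in one policy and aggregated in the other $m-1$.

For $\delta>0$, therefore, convergence is guaranteed for all families if $\omega(m-1)\phi(a)<a$, and is not guaranteed if $\omega(m-1)\phi(a)>a$. As $a\to1$, we have $\phi(a)\sim(1-a)^2/32$. Regularization thus permits asymptotically eight times as many policies. Together with Theorem 5, this also shows that $\delta>0$ cannot be omitted from Theorem 6a).

Theorem 6b) applies to the unmodified algorithm too. The choice $r=8/27$ gives $\phi(0.05)>0.05$. So for $a=0.05$ and $\omega=1$, two variables and two policies already suffice for failure from almost every initial state.

## VII. Conclusions

Unequal settling rates limit how much aggregation can be performed between unaggregated steps when updates start from the actual state. We have found this limit asymptotically for the original IAD–GP algorithm, and exactly, apart from the case $\mu=0$, for its regularized form. Damping the aggregate steps or updating from the desired state avoids the limit.

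For $\delta=0$ and fixed $a$, the exact location of the threshold between (3) and (4) remains open. We have also not treated the routing problem, where demand constraints couple the settling rates of different paths.

## Appendix

Write $\Delta(t)=y(t+1)-y(t)$ and $\Lambda(t',t)=\sum_{t'\le\tau<t}\|\Delta(\tau)\|$. Suppose that, for each $j$, both $x_j$ and $x'_j$ are convex combinations of $y_j(t'),\dots,y_j(t)$. Then $|x_j-x_j'|\le\sum_{t'\le\tau<t}|\Delta_j(\tau)|$, and hence

$$\|x-x'\|\le\Lambda(t',t).\tag{A1}$$

***Proof of Theorem 3:*** *Step 1: Delay estimates.* Let $\hat g_i(t)$ be the latest gradient computed by processor $i$, or zero if there is none. If $\Delta_i(t)\ne0$, then (A1) gives $\|\nabla_iJ(y(t))-\hat g_i(t)\|\le L\Lambda(t-W,t)$. Since $\sum_i\|\Delta_i\|\le\sqrt l\|\Delta\|$,

$$J(y(t+1))-J(y(t))\le\langle\hat g(t),\Delta(t)\rangle+L\sqrt l\,\Lambda(t-W,t)\|\Delta(t)\|+\tfrac L2\|\Delta(t)\|^2.\tag{A2}$$

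Put $P_T=\sum_{t<T}\|\Delta(t)\|^2$. Summing (A2) and using $2\|\Delta(\tau)\|\|\Delta(t)\|\le\|\Delta(\tau)\|^2+\|\Delta(t)\|^2$, we get

$$J(y(T))\le J(y(0))+\sum_{t<T}\langle\hat g(t),\Delta(t)\rangle+L\big(\tfrac12+W\sqrt l\big)P_T.\tag{A3}$$

Let a cycle $c$ of processor $i$ occupy $[t',t'')$, and put $\Lambda_c=\Lambda(t'-D,t'')$. By (A1), $E_c^2\le\frac12m(m-1)L^2\Lambda_c^2$. The window $[t'-D,t'')$ has at most $Q$ slots. The cycles of one processor start at least $m$ slots apart, so any slot lies in at most $\lceil Q/m\rceil\le2Q/m$ of their windows. Summing over all cycles completed by time $T$ gives

$$\sum_c\Lambda_c^2\le\frac{2lQ^2}mP_T,\qquad\sum_cE_c^2\le l(m-1)L^2Q^2P_T.\tag{A4}$$

Between two updates, the increments of $y_j$ are nonnegative multiples of $d_j$, with coefficients summing to $\Theta_j\le1$. Consequently

$$\sum_{t'\le t<t''}\|\Delta_i(t)\|^2\le S_c^2.\tag{A5}$$

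*Step 2: Square summability.* Lemma 2 concerns finished cycles, and the processors need not finish together. Fix $T_0$ and modify the run from slot $T_0$ on. Use $\theta\equiv1$ and exact estimates, and let each processor stop permanently at the end of its current cycle. A processor which has not started never starts.

Step 1 remains valid for the modified run. Take $T$ after all processors have stopped, and let $\mathcal S=\sum_cS_c^2$. By (A5), $P_T\le\mathcal S$. Lemma 2b), (A3), (A4), and the Cauchy–Schwarz inequality give

$$0\le J(y(T))\le J(y(0))-(\gamma/\alpha-LK)\,\mathcal S.$$

The cycles completed by $T_0$ are the same in both runs. Letting $T_0\to\infty$, we obtain for the original run

$$\sum_cS_c^2\le\frac{\alpha J(y(0))}{\gamma-\alpha LK}<\infty.$$

*Step 3: The conclusions.* This step uses only $\sum_cS_c^2<\infty$. By (A4) and (A5), the sequences $\|\Delta(t)\|$, $\Lambda_c$, and $E_c$ are square summable. Part b) follows from (A1) and from the bound $\|\bar y_i(t)-y_i(t)\|\le S_c$, valid during cycle $c$.

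By Lemma 1, the terms $(\hat g_j(t)\Delta_j(t))^+$ belonging to cycle $c$ sum to at most $V_c$. By Lemma 2a), $\sum_cV_c<\infty$. The right side of (A2) is therefore bounded above by a nonnegative summable sequence. As $J\ge0$, the values $J(y(t))$ converge. By (1), $\nabla J(y(t))$ is bounded, so b) gives $J(x^i(t))-J(y(t))\to0$. This proves a).

Let $t$ lie in a cycle $c$ of the owner of $j$, and let $\tau$ be the time of a singleton update of $j$ in that cycle. That step has size $|\min\{y_j(\tau),\alpha\hat g_j(\tau)\}|\le S_c$. By (A1),

$$|R_j(y(t))|\le S_c+(1+\alpha L)\Lambda_c.\tag{A6}$$

A cycle has at most $mB$ slots, so d) follows. Continuity of $R$ then gives c). Q.E.D.

***Proof of Theorem 4:*** Let $w(0)=y(0)$, $w(t+1)=\bar y(t)$, and $d(t)=w(t+1)-w(t)$. Let $\mathcal S_T$ be the sum of $(\alpha/\alpha_G)s^2$ over all groups in all updates before $T$. Lemma 1a), applied with $a=1$ and $h=d$, gives

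$$\sum_{t<T}\langle\hat g(t),d(t)\rangle\le-\mathcal S_T/\alpha .$$

Also $\sum_{t<T}\|d(t)\|^2\le\mathcal S_T$.

Fix $j$, let $t_0<t_1<\cdots$ be the update times of its owner, and put $f_n=|\bar y_j(t_n)-y_j(t_n)|$. By (P3), $f_n\le\eta f_{n-1}+|d_j(t_n)|$, with $f_{-1}=0$. Minkowski's inequality gives

$$\sum_{t_n<T}f_n^2\le a^{-2}\sum_{t<T}d_j(t)^2.$$

The number $f_n$ bounds $|w_j(t)-y_j(t)|$ for $t_n<t\le t_{n+1}$. It also bounds the total movement of $y_j$ between $t_n$ and $t_{n+1}$. Therefore

$$\sum_{t<T}\|w(t)-y(t)\|^2\le B\mathcal S_T/a^2,\qquad P_T\le\mathcal S_T/a^2.\tag{A7}$$

We have $\|x^i(t)-w(t)\|\le\rho(t):=\|w(t)-y(t)\|+\Lambda(t-D,t)$. As in (A2),

$$J(w(t+1))-J(w(t))\le\langle\hat g(t),d(t)\rangle+L\sqrt l\,\rho(t)\|d(t)\|+\tfrac L2\|d(t)\|^2.\tag{A8}$$

By (A7), $\sum_{t<T}\rho(t)^2\le(\sqrt B+D)^2\mathcal S_T/a^2$. Summing (A8) and using the stepsize condition shows that $\mathcal S_T$ is bounded.

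The first term on the right of (A8) is nonpositive and the others are summable, so $J(w(t))$ converges. Parts a) and b) now follow from (A7) and (1). Estimate (A6) holds with the extra term $|w_j(\tau)-y_j(\tau)|$, which is square summable. This gives d) and c). Q.E.D.

***Proof of Theorem 5:*** *Step 1: The problem.* Put

$$\nu=\eta/2,\qquad n=\Big\lceil\frac{2+\eta}{\omega\eta^2}\Big\rceil,\qquad q=m-2n-2.$$

Condition (4) reads $m\ge5+(4+4\eta)/(\omega\eta^2)$, and it implies $q\omega\nu>1$. Use variables indexed by $0,1,\dots,n,*$ and the cost

$$J(x)=\tfrac12(x_0-1)^2+\tfrac12\sum_{j=1}^n(x_j+M)^2+\tfrac12(x_*-1)^2,$$

where $M\ge1$ will be large. The unique critical point has $x_0=1$. The $m$ policies come in four phases. In each policy, the variables not listed form one group with $*$.

1. For each $j=1,\dots,n$ in turn, use the group $\{0,j\}$ twice.
2. Use the singleton $\{0\}$ once.
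3. Use the group $\{0,\dots,n\}$ $q$ times.
4. Use the singletons $\{1\},\dots,\{n\}$ together, once.

The family is complete, since $*$ is alone in phase 3. Call a variable *active* in a step if its group does not contain $*$.

*Step 2: A limiting system.* Scale by $\xi_0=x_0/\alpha$ and $\xi_j=Mx_j/\alpha$. For an aggregate $\{0\}\cup I$ with $I\subset\{1,\dots,n\}$, put $Y=\sum_{j\in I}\xi_j$. Rule (2) requests that all members be multiplied by

$$\lambda=\Big[1-\omega\,\frac{Y-\xi_0+\alpha\big(\xi_0^2+M^{-2}\sum_{j\in I}\xi_j^2\big)}{(\xi_0+Y/M)^2}\Big]^+.$$

As $(\alpha,1/M)\to(0,0)$, this tends to

$$\lambda=\big[1-\omega(Y/\xi_0-1)/\xi_0\big]^+.\tag{A9}$$

In the same limit, the singleton $\{0\}$ requests the value $\xi_0+1$, and a singleton $\{j\}$ with $j\ge1$ requests $0$. The limiting system uses these rules and leaves inactive variables unchanged.

*Step 3: A periodic orbit of the limiting system.* Choose $b,b'\in(a,1)$ such that

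$$\frac{(1-\nu)b'}b-1>b\nu,\qquad\frac{n\omega(1-b)(1-\nu)b'\nu}{b}-1>\nu.\tag{A10}$$

This is possible because both inequalities hold at $b=a$, $b'=1$. There the first reads $\nu/a>a\nu$, and the second follows from $n\omega\eta\nu\ge1+\nu$ and $1-\nu>a$.

Start at $\xi_0=\varepsilon$ and $\xi_j=(1-\nu)\varepsilon$ for $1\le j\le n$. Each assertion below holds for all sufficiently small $\varepsilon>0$.

*Phase 1.* The first step on $\{0,j\}$ has $\lambda=1+\omega\nu/\varepsilon$. Rates $b$ for variable $0$ and $b'$ for variable $j$ give

$$\xi_0=\varepsilon+b\omega\nu,\qquad\xi_j=(1-\nu)(\varepsilon+b'\omega\nu).$$

By (A9) and the first inequality in (A10), the second step has $\lambda=0$. Rates $1-\varepsilon/\xi_0$ and $b$ give

$$\xi_0=\varepsilon,\qquad\xi_j=(1-b)(1-\nu)(\varepsilon+b'\omega\nu).$$

*Phase 2.* Rate $b$ gives $\xi_0=\varepsilon+b$. By the second inequality in (A10), $\kappa:=\sum_{j=1}^n\xi_j/\xi_0-1$ now exceeds $\nu$.

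*Phase 3.* In the first $q-1$ steps, give all active variables rate $b$. This preserves $\kappa$, and each step lowers $\xi_0$ by $b\min\{\xi_0,\omega\kappa\}$. After these steps, $\xi_0<\omega\kappa$. Otherwise every decrease would have been $b\omega\kappa$, and $\varepsilon+b<qb\omega\nu$ would give the contradiction

$$\xi_0=\varepsilon+b-(q-1)b\omega\kappa<b\omega\kappa.$$

Each step multiplies the variables by at least $1-b$, so they have positive lower bounds independent of $\varepsilon$. The last step has $\lambda=0$. Use rate $1-\varepsilon/\xi_0$ for variable $0$, returning it to $\varepsilon$, and rate $b$ for the others.

*Phase 4.* Rate $1-(1-\nu)\varepsilon/\xi_j$ returns each $\xi_j$ to $(1-\nu)\varepsilon$.

Fix such an $\varepsilon$. The orbit is positive and periodic, all its rates lie in the open interval $(a,1)$, and every active variable has a nonzero requested move.

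*Step 4: The true system.* In each step, consider the rate which takes an active variable exactly to its next value on the orbit. This rate is the required move divided by the requested move. It is a continuous function of $(\xi,\alpha,1/M)$ near the orbit state with $\alpha=1/M=0$. Hence it lies in $(a,1)$ when $\xi$ is in a fixed small neighborhood of the orbit state, $M$ is large, and $\alpha$ is small. Fix such an $M$.

Start on the orbit with $x_*=1$. Use these rates for the active variables, and rate 1 for the rest. Suppose $\xi$ is in the above neighborhood and $e=x_*-1$ satisfies $|e|\le\frac12$. The group $G$ containing $*$ then has

$$\zeta=x_*+O(\alpha),\qquad\langle x_G,\nabla_GJ(x)\rangle=x_*e+O(\alpha).$$

Its members are multiplied by $1+O(\alpha)$, and $e$ becomes $e-\alpha_G(e+O(\alpha))$. Thus $|e|\le\frac12$ persists for small $\alpha$.

Each of $\xi_0,\dots,\xi_n$ is placed exactly on the orbit at least once per cycle. Its deviation is therefore $O(m\alpha)$, uniformly in time. By induction, for small $\alpha$ the construction continues forever. The run is bounded and has $x_0=O(\alpha)\le\frac12$ throughout. Q.E.D.

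***Proof of Theorem 6:*** a) We first find a substitute for Lemma 2b). Consider a cycle of one processor in which all $\|g^k\|\le\Gamma$. Let $x(k)$ be its base point at update $k$, and restrict $Z^k$ to its block. Suppose $\beta=\alpha\Gamma/\delta\le\frac12$. Below, $C$ denotes constants depending only on $N,m,a,\mu$.

For an aggregate, $\alpha_G|\sigma|\le\beta\zeta$. So the projection is inactive, and each member is multiplied by a factor in $[\frac12,\frac32]$. Every update moves the block by at most $\alpha\Gamma$, and $p$ is Lipschitz in $x$ with constant $(1+\sqrt N)/\delta$. Therefore

$$\|Z^k(x(k))-Z^k(x(1))\|\le C\beta.\tag{A11}$$

Let $A$ be the set of variables whose step is shortened by the projection in at least one singleton update of the cycle. Let $U$ be the sum of $|g_j^kd_j^k|$ over all singleton updates of variables in $A$.

For $j\in A$, we have $x_j(k)=|d_j^k|$ at some singleton update. Going forward and backward from that update shows that, for every $k$,

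$$x_j(k)\le2^{m+1}\sum_{k'}|d_j^{k'}|,$$

where $k'$ runs over the singleton updates of $j$. Since $|g_j^k|\le|g_j^{k'}|+E$, every aggregate $G$ at update $k$ satisfies

$$\sum_{j\in A\cap G}p_j|g_j^k|\le C(U+ES)/\delta.\tag{A12}$$

Let $\tilde g^k$ be $g^k$ with its entries in $A$ set to zero, and put $\rho=\|\tilde g^1\|$. The contributions to $\sum_k\langle g^k,h^k\rangle$ are of three kinds.

- Singletons in $A$ contribute at most $-aU$ in total.
- Any other singleton contributes $-\alpha\Theta_j^k(g_j^k)^2$.
- An aggregate contributes $-\omega\alpha\langle\Theta^kp,g^k_G\rangle\langle p,g^k_G\rangle$.

In the last expression, both inner products have modulus at most $\Gamma$. Replacing $g^k$ by $\tilde g^k$ preserves this bound and changes each by at most the right side of (A12). Thus

$$\sum_k\langle g^k,h^k\rangle\le-aU-\alpha\sum_k\langle\tilde g^k,\Theta^kZ^k(x(k))\tilde g^k\rangle+C\beta(U+ES).$$

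The bound defining $\mu$ extends to $x\ge0$ by continuity. By (A11) and $\|\tilde g^k-\tilde g^1\|\le E$, the sum on the right is at least $(\mu-C\beta)\rho^2-CE(\rho+E)$. For $\beta$ below some $\beta_0=\beta_0(N,m,a,\mu)>0$, Young's inequality then gives

$$\sum_k\langle g^k,h^k\rangle\le-\tfrac a2U-\tfrac\mu2\alpha\rho^2+C(ES+\alpha E^2).\tag{A13}$$

Next we bound $S$. Singletons in $A$ contribute at most $\alpha U$ to $S^2$, and each other singleton at most $\alpha^2(\rho+E)^2$. An aggregate contributes at most $\alpha^2\sigma^2$, where (A12) gives $\sigma^2\le2(\rho+E)^2+C\Gamma(U+ES)/\delta$. Hence

$$S^2\le C(\alpha U+\alpha^2\rho^2+\alpha^2E^2+\alpha ES).$$

Combine this with (A13) and apply Young's inequality to $ES$. For some $\gamma'=\gamma'(N,m,a,\mu)>0$,

$$\sum_k\langle g^k,h^k\rangle\le-\gamma'S^2/\alpha+C\alpha E^2.\tag{A14}$$

It remains to bound the gradients. Put $\Gamma=1+\sqrt{2L(J(y(0))+1)}$, and take $\alpha\le1$ with $\alpha\Gamma/\delta<\min\{\beta_0,\frac12\}$. Suppose that all gradients computed before slot $T$ have norm at most $\Gamma$. Let $\mathcal S_T=\sum S_c^2$ over the cycles completed by $T$.

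The unfinished cycles contribute at most $lm\alpha\Gamma^2$ to the sum in (A3), and at most $lm\alpha^2\Gamma^2$ to $P_T$. By (A3)–(A5) and (A14),

$$J(y(T))\le J(y(0))-(\gamma'/\alpha-C_1)\mathcal S_T+C_1\alpha\Gamma^2,$$

with $C_1$ independent of $\alpha$, $T$, and the run. For small $\alpha$, this yields

$$J(y(T))+\gamma'\mathcal S_T/(2\alpha)\le J(y(0))+1.$$

By (1) and (A1), a gradient computed in slot $T$ has norm at most $\Gamma-1+LD\sqrt l\,\alpha\Gamma$, which is at most $\Gamma$ for small $\alpha$. Induction on $T$ now gives $\sum_cS_c^2<\infty$. Step 3 of the proof of Theorem 3 completes the argument.

b) The linear algebra here is that of the $H$-stability criterion of Ostrowski and Schneider [11]. The passage to almost every initial state follows the method of Lee *et al.* [12].

Since $\mu<0$, we have $a<1$. Choose $x^*>0$, $g$, and $\Theta^k$ such that $\mathcal M=\sum_k\Theta^kZ^k(x^*)$ satisfies $\langle g,\mathcal Mg\rangle<0$. By continuity, we may assume that all rates are below 1, and that no aggregate has sum $\delta$ at $x^*$.

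For small $\varepsilon>0$, the matrix $H=gg^T+\varepsilon I$ satisfies $\operatorname{tr}(\mathcal MH)<0$. Thus $\mathcal MH$ has an eigenvalue with negative real part. Take $J(x)=\frac12(x-x^*)^TH(x-x^*)$, and use rates $\Theta^k$ with policy $k$.

The map $F$ describing one cycle preserves the open orthant, fixes $x^*$, and is smooth near $x^*$. Its derivative there is

$$F'(x^*)=I-\alpha\mathcal MH+O(\alpha^2).$$

For small $\alpha$, this matrix is invertible and has an eigenvalue of modulus greater than 1. Under these conditions, the center-stable manifold theorem [13, Theorem III.7] provides a neighborhood of $x^*$ such that all points whose forward orbits remain in it lie on a $C^1$ submanifold $\mathcal W$ of positive codimension. Every positive initial state whose run converges to $x^*$ therefore belongs to $\bigcup_{n\ge0}F^{-n}(\mathcal W)$.

It suffices to show that, for each step of the algorithm, preimages of null sets are null. At every positive point, the step agrees with one of finitely many rational maps. These are obtained by specifying, for each group, whether the projection is active and which term attains the maximum defining $\zeta$.

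As $\alpha\to0$, the Jacobian of each such formula at $x^*$ tends to a diagonal matrix with entries $1$ or $1-\Theta_j^k>0$. So for small $\alpha$, none of the Jacobian determinants vanishes identically. Each map is then a local diffeomorphism outside a null set, which proves the claim. Q.E.D.

***Proof of Theorem 7:*** Consider the quantity $\langle\Theta p,g_G\rangle\langle p,g_G\rangle$ for one aggregate. Changing the sign of $g_G$ if necessary, assume $u\ge v$. The quantity is at least $(au-v)(u-v)$. This bound is negative only if $r=v/u\in(a,1)$, and then

$$(au-v)(u-v)=-u^2(r-a)(1-r)\ge-\phi(a)\big(u^{2/3}+v^{2/3}\big)^3.$$

Let $\pi_+$ and $\pi_-$ be the sums of $p_j$ over the positive and negative entries of $g_G$. Then $u\le\pi_+\|g_G^+\|$, $v\le\pi_-\|g_G^-\|$, and $\pi_++\pi_-\le1$. Hölder's inequality gives $(u^{2/3}+v^{2/3})^3\le\|g_G\|^2$.

Hence each aggregate contributes at least $-\omega\phi(a)\|g_G\|^2$ to the sum defining $\mu$. By completeness, the singletons contribute at least $a\|g\|^2$, and each variable lies in at most $m-1$ aggregates. This proves the inequality.

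For equality, let $r$ attain $\phi(a)$. Take $x$ proportional to $(1,r^{2/3})$ with sum greater than $\delta$, and $g$ proportional to $(1,-r^{1/3})$. Use $\Theta^k=aI$ in the unaggregated policy and $\Theta^k=\operatorname{diag}(a,1)$ in the others. Every estimate above is then an equality. Q.E.D.
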